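\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Gu}{\mathtt{Gu}}
\newcommand{\gu}{\mathtt{gu}}
\newcommand{\Acc}{\mathtt{Acc}}
\newcommand{\N}{\mathcal{N}}

\title{Turn Orders that Stabilize Liquid Democracy\\ with Single-Peaked Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In liquid democracy, a voter may hand her vote to another voter, who may hand it on in turn. Suppose that anyone can delegate to anyone and that preferences over representatives are single-peaked. It is known that a stable state then exists, but that best responses can cycle. We ask whether an organizer who knows only the left-right axis can prevent cycles by fixing the order in which the $n$ voters repeatedly take turns. We prove that a permutation makes best responses converge, for every single-peaked profile and every starting state, if and only if it is a cyclic shift of an order that is \emph{itself single-peaked}. These permutations reach an equilibrium in $O(n^3)$ rounds. For the left-to-right order, the worst case is $\Theta(n^2)$ rounds. As a consequence, best responses in uniformly random turns converge almost surely on every single-peaked profile.
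\end{abstract}

\section{Introduction}

\emph{Liquid democracy} lets each voter choose between casting her ballot and delegating it. Delegations are transitive, so a ballot travels until it reaches someone who votes, called the \emph{guru} of its owner. A voter who dislikes her guru will revise her delegation. Her revision may upset other voters, and the process need not stop.

Escoffier, Gilbert and Pass-Lanneau \cite{EGP18} studied this process for three kinds of preferences that guarantee an equilibrium. For symmetrical and distance-based preferences, they showed that best responses converge whatever the order of turns. \emph{Single-Peaked} (SP) preferences were the exception: equilibria are easy to compute, yet four voters taking turns in a fixed order can cycle forever.

The order of turns, however, is something that a platform can choose, and SP preferences come with an axis on which to base that choice. In this work we ask which orders guarantee convergence, and we find all of them. Up to a cyclic shift, one must start anywhere on the axis and move outwards, always calling the nearest uncalled voter on the left or on the right. These are the single-peaked orders of Black \cite{Bla48}, now used as schedules. Every other permutation cycles on some SP profile, even if everybody starts by voting.

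\section{Related Work}

Delegation games were studied by Bloembergen et al.\ \cite{BGL19} and recently, in another model, by Brill et al.\ \cite{BCG26}. Both papers examine best responses experimentally. We use the ordinal model of Escoffier et al.\ \cite{EGP18,EGP19}, which is the closest earlier work. The connection with kernels and interval catch digraphs is theirs. So is the four-voter instance on which our necessity proof is built. In \cite{EGP19} they also steer a dynamics to a prescribed equilibrium, using turns derived from that equilibrium. Our orders depend on neither the profile nor the starting state.

Prisner \cite{Pri94} proved that interval catch digraphs have kernels and that one can be computed in quadratic time. Francis et al.\ \cite{FHJ21} extended existence and efficient computation to reflexive interval digraphs. These algorithms are centralized and build a kernel from scratch.

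The evolution of the set of gurus is the \emph{kernel network} studied by Gadouleau and Kutner \cite{GK24}. A sequence of updates that takes every configuration to a fixed point is a \emph{fixing word}, a notion due to Aracena et al.\ \cite{AGRS18}. Gadouleau and Kutner observe that two passes over the vertices suffice in an undirected graph. They also prove that deciding whether a digraph has any fixing word is coNP-hard, even if it has a kernel. In their terms, we obtain one fixing word of length $O(n^3)$ for all interval catch digraphs whose vertices are numbered along the axis.

Finally, Heinrich et al.\ \cite{HJM21} showed that a fixed cyclic order of play almost never leads to an equilibrium in large random games. The forbidden pattern in our characterization belongs to the theory of circular permutations, where Callan \cite{Cal02} analyzed and counted the permutations avoiding it.

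\section{Notations, Settings and Overview of the Results}\label{sec:model}

\subsection{Delegations and Equilibria}

We follow \cite{EGP18}. The voters $\N=\{1,\dots,n\}$ are numbered along an axis, and $[i,j]$, $[i,j)$, etc.\ denote intervals of integers. In a \emph{delegation function} $d:\N\to\N\cup\{0\}$, voter $i$ votes if $d(i)=i$, abstains if $d(i)=0$, and otherwise delegates to $d(i)$. All delegations are allowed. The set of gurus is $\Gu(d)=\{i: d(i)=i\}$. The \emph{outcome} $\gu(i,d)$ is the guru reached by following delegations from $i$. It is $0$ if these end in an abstention or a circuit.

A \emph{profile} gives each voter $i$ a strict order $\succ_i$ on the outcomes $\N\cup\{0\}$. The function $d$ is an \emph{equilibrium} if, for each $i$, the outcome $\gu(i,d)$ is her favorite in $\Gu(d)\cup\{0,i\}$. Voter $i$ is an \emph{abstainer} if $0\succ_i i$. She \emph{accepts} the voters in
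\[\Acc(i)=\{j\in\N: j\succ_i i\text{ and }j\succ_i 0\}.\]
A set $K$ of non-abstainers is \emph{independent} if none of its members accepts another. It is \emph{absorbing} if each non-abstainer outside $K$ accepts a member of $K$. It is a \emph{kernel} if it is both. Kernels are exactly the sets of gurus of equilibria \cite{EGP19}.

\subsection{Single-Peaked Profiles and Dynamics}

A profile is SP if $j\succ_i k$ whenever $i,j,k$ are voters with $i<j<k$ or $k<j<i$. For each non-abstainer $i$, the set $\Acc(i)\cup\{i\}$ is then an interval
\[I_i=[l_i,r_i].\]
Conversely, any intervals $I_i\ni i$ come from an SP profile without abstainers. Indeed, let $i$ rank $I_i\setminus\{i\}$ by increasing distance, then herself, then the other voters by increasing distance, and finally $0$.

\begin{example}[\cite{EGP18}]\label{ex:four}
Let $I_1=[1,2]$, $I_2=[2,4]$, $I_3=[1,3]$ and $I_4=[3,4]$. The only kernel is $\{1,4\}$.
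\end{example}

In a dynamics, voters are called one at a time. A called voter keeps her delegation if she cannot strictly improve her outcome. Otherwise she makes some improving change in an \emph{Improved Response Dynamics} (IRD), and some change with the best attainable outcome in a \emph{Best Response Dynamics} (BRD). Under a permutation $\sigma$ of $\N$, each \emph{round} calls $\sigma(1),\dots,\sigma(n)$ in this order.

A voter can obtain any other guru by delegating to that guru directly. Hence, after her best response, she is a guru exactly when she is a non-abstainer who accepts no current guru. Her move does not affect whether anyone else is a guru.

Let $K_t$ be the set of gurus after round $t$ of a BRD under $\sigma$. For an SP profile without abstainers, we obtain the rule
\begin{equation}\label{eq:rule}
i\in K_{t+1}\iff
\begin{cases}
I_i\text{ contains no voter of }K_{t+1}\text{ called before }i,\text{ and}\\
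I_i\text{ contains no voter of }K_{t}\text{ called after }i.
\end{cases}
\end{equation}
Here ``before'' and ``after'' refer to positions in $\sigma$.

Once the gurus form a kernel, they no longer change. Other delegations may keep changing for a while, because a voter can reach her guru through someone who later moves. The next lemma, proved in Appendix~\ref{app:model}, bounds this last phase.

\begin{lemma}\label{lem:finish}
If the set of gurus is a kernel, then a BRD under any permutation reaches an equilibrium within $2n$ further rounds.
\end{lemma}

\subsection{Problems Investigated}

Call a permutation $\sigma$ \emph{safe} if every BRD under $\sigma$ reaches an equilibrium, for every SP profile on the given axis and every starting delegation function.

\begin{center}
\fbox{\parbox{12cm}{
\textbf{SAFE-ORDER}\\
\emph{QUESTION:} Which permutations are safe, and how many rounds do they need in the worst case?}}
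\end{center}

\subsection{Summary of the Results}

Section~\ref{sec:sp} shows that single-peaked orders and their cyclic shifts are safe. Section~\ref{sec:other} shows that no other permutation is safe, and that for $n\ge4$ no permutation works for all IRDs. Section~\ref{sec:lr} determines the speed of the left-to-right order. Table~\ref{tab} collects these results. We do not know whether the cubic bound is tight.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Permutation & IRD converges & BRD converges & Rounds of BRD\\
\hline
Left to right & Not always & Always & $\Theta(n^2)$\\
Cyclic shift of an SP order & Not always & Always & $O(n^3)$\\
Any other & Not always & Not always & --\\
\hline
\end{tabular}
\caption{Worst-case behavior over SP profiles and starting states, for $n\ge4$.}\label{tab}
\end{table}

\section{Single-Peaked Orders}\label{sec:sp}

\subsection{Definition}

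\begin{definition}
A permutation $\sigma$ is an \emph{SP order} if $\{\sigma(1),\dots,\sigma(k)\}$ is an interval for every $k$.
\end{definition}

For instance, $(1,2,3,4,5)$ and $(3,4,2,1,5)$ are SP orders.

\begin{theorem}\label{th:sp}
Let $\sigma$ be a cyclic shift of an SP order. For every SP profile and every starting delegation function, every BRD under $\sigma$ reaches an equilibrium in $O(n^3)$ rounds.
\end{theorem}

In Lemmas~\ref{lem:potential} and~\ref{lem:first}, the profile is SP and has no abstainers, so that \eqref{eq:rule} applies.

\subsection{A Potential for Each Voter}

A round can end with no guru in the interval of a voter $w$: she relies on a guru who is called after her and who then stops voting. This can happen to her repeatedly. The main step of the proof bounds the number of repetitions, by means of a potential function tailored to $w$.

\begin{lemma}\label{lem:potential}
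Suppose that all voters of $[l_w,w)$ are called before $w$, and that $w,w+1,\dots,n$ are called in this relative order. Then $K_t\cap I_w=\emptyset$ for at most $n-w+1$ indices $t\ge1$.
\end{lemma}

\begin{proof}
Write $K=K_t$ and $K'=K_{t+1}$, where $t\geq0$. Each voter $u\ge w$ is called after all of $[l_w,u)$ and before all of $(u,n]$. So for $c$ in the set $D=\{c\ge w: l_c\ge l_w\}$, rule \eqref{eq:rule} becomes
\begin{equation}\label{eq:sweep}
c\in K'\iff K'\cap[l_c,c)=\emptyset\ \text{ and }\ K\cap(c,r_c]=\emptyset.
\end{equation}

\emph{The potential.} Build a set $M\subseteq D$ by scanning $D$ from left to right. Put $c$ in $M$ unless some $c'\in M$ satisfies $l_c\le c'$ and $r_{c'}<c$. (This is the classical greedy construction of the kernel of an acyclic digraph, applied to unreciprocated leftward acceptances.) Then $w\in M$, and:
\begin{itemize}
\item[(M1)] if $c',c\in M$ and $r_{c'}<c$, then $c'<l_c$;
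\item[(M2)] if $c\in D\setminus M$, then $[c',r_{c'}]\subseteq[l_c,c)$ for some $c'\in M$.
\end{itemize}
A set $S$ of voters cuts $[0,n]$ into \emph{blocks} $[a,b)$, where $a<b$ are consecutive elements of $S\cup\{0,n+1\}$. A block is \emph{marked} if it contains $[c,r_c]$ for some $c\in M$. Let $\Phi(S)$ be the number of marked blocks. It depends only on $S\cap(w,n]$, and $0\le\Phi(S)\le|M|\le n-w+1$. It therefore suffices to prove that
\[\Phi(K')\ge\Phi(K),\quad\text{with strict inequality if }K'\cap I_w=\emptyset.\]

\emph{Passing from $K$ to $K'$ in steps.} Let $u_1<\dots<u_s$ be the elements of $K'\cap[w,n]$, and let $u_{s+1}=n+1$. Define
\[S_0=(K'\cap[1,w))\cup(K\cap[w,n]),\qquad S_j=(K'\cap[1,u_j])\cup(K\cap(u_j,n])\]
for $1\le j\le s+1$. Then $\Phi(S_0)=\Phi(K)$ and $S_{s+1}=K'$.

Fix $j$ and put $u=u_j$. Let $a$ be the largest element of $K'\cup\{0\}$ below $u$. Let $b$ be the smallest element of $K$ above $u$, or $n+1$ if there is none. Passing from $S_{j-1}$ to $S_j$ changes only the way $[a,b)$ is cut into blocks. Call these blocks \emph{old} for $S_{j-1}$ and \emph{new} for $S_j$. The new blocks are $[a,u)$ and $[u,b)$, the latter being absent if $u=n+1$. The set $S_{j-1}$ has no element in $(u,b)$, so $[u,b)$ lies in the last old block.

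Call $c\in M$ a \emph{witness} if $[c,r_c]$ lies in an old block. The set $S_{j-1}$ agrees with $K$ to the right of a witness $c$, because $c\ge w$, and $c\ge a=u_{j-1}$ if $j>1$. Thus $K\cap(c,r_c]=\emptyset$. We establish four facts.

\begin{itemize}
\item[(a)] \emph{If some witness $c$ satisfies $c\ge u$, then $[u,b)$ is marked.} Indeed, $r_c<b$.

\item[(b)] \emph{Every witness $c<u$ satisfies $l_c\le a$.} This is clear if $c=a$. Otherwise $a<c<u$, so $c\notin K'$. By \eqref{eq:sweep}, $K'$ meets $[l_c,c)$, which forces $l_c\le a$.

\item[(c)] \emph{If some witness $c$ satisfies $c<u$, then a new block is marked.} If $u=n+1$, then $c$ marks $[a,u)$. Suppose that $u\le n$. By (b), $a\ge l_c\ge l_w$, so $a$ belongs to $K'$ and is called before $u$. Since $u\in K'$, we get $l_u>a$, and hence $u\in D$. Now \eqref{eq:sweep} gives $r_u<b$. If $u\in M$, then $u$ marks $[u,b)$. Otherwise (M2) shows that $[a,u)$ is marked.

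\item[(d)] \emph{At most two old blocks are marked. If two are, then both new blocks are marked.} Let $c'<c$ be witnesses in different old blocks. Some $x\in S_{j-1}\cap(a,b)$ satisfies $r_{c'}<x\le c$, and necessarily $x\le u$. Thus $c'$ marks $[a,u)$. By (M1), $l_c>c'\ge a$, so (b) gives $c\ge u$. Therefore $c$ marks $[u,b)$ and lies in the last old block. As the later of any two marked old blocks is the last one, there cannot be three.
\end{itemize}

By (a) and (c), one marked old block yields at least one marked new block. Together with (d), this gives $\Phi(S_j)\ge\Phi(S_{j-1})$.

Finally, suppose that $K'\cap I_w=\emptyset$, and take $j=1$. Then $a<l_w$ and $r_w<u$. By (b), there is no witness $c<u$. So at most one old block is marked, and if one is, then $[u,b)$ is marked. In addition, $w$ marks $[a,u)$. Hence $\Phi(S_1)>\Phi(S_0)$.
\end{proof}

\subsection{Convergence of Dynamics}

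Let $\sigma$ be an SP order. Call a voter \emph{selective} if she does not accept all the voters called before her. Call a set \emph{covering} if it meets $I_w$ for every selective voter $w$.

If $w>\sigma(1)$ is selective, the voters called before her form an interval $[\alpha,w)$ with $\alpha<l_w$, so Lemma~\ref{lem:potential} applies to her. If $w<\sigma(1)$ is selective, the mirror image of the lemma applies. The voter $\sigma(1)$ is not selective. Consequently,
\begin{equation}\label{eq:cover}
K_t\text{ is covering for all but at most }n^2\text{ indices }t\ge1.
\end{equation}

To handle the remaining voters, we follow the member $g_t$ of $K_t$ who is called first. She exists for $t\ge1$, since the last voter of a round votes if nobody else does.

\begin{lemma}\label{lem:first}
Let $\sigma$ be an SP order, let $t\ge1$, and suppose that $K_t$ is covering.
\begin{itemize}
\item[(i)] If $K_{t+1}$ is not independent, then $g_{t+1}$ is called strictly after $g_t$.
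\item[(ii)] If $K_t$ is not absorbing, then $g_{t+1}$ is called strictly before $g_t$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Take $v,w\in K_{t+1}$, one of whom accepts the other, with $v$ called before $w$. By \eqref{eq:rule}, $v\notin I_w$. So $w\in I_v$, and $w$ is selective. By symmetry assume that $v<w$, so that $v<l_w$. Choose $x\in K_t\cap I_w$.

The voters called before $w$ form an interval containing $v$, so all voters to the right of $w$ are called after her. Rule \eqref{eq:rule} for $w$ thus gives $x\le w$. Then $x\in(v,w]\subseteq I_v$, and rule \eqref{eq:rule} for $v$ shows that $x$ is called before $v$.

The voters called before $v$ therefore form an interval containing $x$ but neither $v$ nor $w$. This interval lies in $(v,w)\subseteq I_v$, so by \eqref{eq:rule} it contains no member of $K_{t+1}$. Hence $g_{t+1}=v$, whereas $g_t$ is called no later than $x$.

(ii) Take $i$ with $K_t\cap I_i=\emptyset$. She is not selective, so $I_i$ contains her and everyone called before her. Thus $g_t$ is called after $i$. By \eqref{eq:rule}, either $i$ or a voter called before her belongs to $K_{t+1}$.
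\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sp}]
After discarding fewer than $n$ initial steps, we may assume that $\sigma$ is an SP order. After one round, no abstainer is ever a guru. To follow the set of gurus, we may then delete the abstainers from the axis and from $\sigma$. The profile and the order both remain SP.

Consider a run of consecutive indices $t\ge1$ for which $K_t$ is covering but is not a kernel. If a set $K_t$ of the run is independent, then it is not absorbing. The conclusions of (i) and (ii) in Lemma~\ref{lem:first} are incompatible, so $K_{t+1}$ is independent too. The run therefore consists of non-independent sets followed by independent sets. Along the first part, $g_t$ moves strictly later in $\sigma$. Along the second, it moves strictly earlier. Hence the run has at most $2n$ terms.

Split the first $(n^2+1)(2n+1)$ positive indices into $n^2+1$ segments of length $2n+1$. By \eqref{eq:cover}, some segment has only covering sets, and one of them must be a kernel. Lemma~\ref{lem:finish}, applied to the full electorate, completes the proof.
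\end{proof}

\section{Other Orders}\label{sec:other}

\subsection{A Forbidden Pattern}

Write $\sigma$ around a circle. An \emph{obstruction} is a quadruple $(a,b,c,e)$ of voters, with $a<b<c<e$, who appear in the cyclic order $a,b,e,c$.

\begin{lemma}\label{lem:pattern}
A permutation with no obstruction is a cyclic shift of an SP order.
\end{lemma}

\begin{proof}
Let $p$ be the smallest voter such that $p,p+1,\dots,n$ appear in this cyclic order, and read the circle starting from $p$. The voters above $p$ appear in increasing order. It remains to show that those below $p$ appear in decreasing order, and we may assume that $p\ge3$.

By minimality, $p<n$ and $p-1$ appears before $n$. If some $a<p-1$ appeared before $p-1$, then $(a,p-1,p,n)$ would be an obstruction. So $p-1$ precedes all smaller voters. If $a<b<p-1$ and $a$ appeared before $b$, then $(a,b,p-1,p)$ would be an obstruction.
\end{proof}

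\subsection{Characterization of Safe Orders}

\begin{theorem}\label{th:char}
For a permutation $\sigma$, the following are equivalent:
\begin{itemize}
\item[(i)] $\sigma$ is safe;
\item[(ii)] every BRD under $\sigma$ that starts with everyone voting converges, for every SP profile without abstainers;
\item[(iii)] $\sigma$ has no obstruction;
\item[(iv)] $\sigma$ is a cyclic shift of an SP order.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). Lemma~\ref{lem:pattern} and Theorem~\ref{th:sp} give (iii)$\Rightarrow$(iv)$\Rightarrow$(i). To prove (ii)$\Rightarrow$(iii), we suppose that there is an obstruction and place Example~\ref{ex:four} on it.

Choose an obstruction $(a,b,c,e)$ that minimizes $c-b$ and, subject to this, $e-a$. Then $c=b+1$. Indeed, a voter $x\in(b,c)$ would give the obstruction $(a,x,c,e)$ if she lay on the arc of the circle from $a$ to $e$, and $(a,b,x,e)$ otherwise. Moreover:
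\begin{itemize}
\item each $x\in(a,b)$ lies on the arc from $b$ to $c$, since otherwise she could replace $a$;
\item each $x\in(c,e)$ lies on the arc from $c$ to $b$, since otherwise she could replace $e$.
\end{itemize}
Reflecting the axis preserves obstructions and exchanges the roles of $b$ and $c$. So we may assume that $b$ is called before $c$. Set
\[I_a=[a,b],\qquad I_b=[b,e],\qquad I_c=[a,c],\qquad I_e=[c,e],\]
and let every other voter accept everybody. As long as one of $a,b,c,e$ is a guru, each other voter stops voting at her first turn and never resumes.

Start with everyone voting. The voters $b$, $e$ and those of $(a,b)$ are called before $c$ and accept her, so they stop voting. If $a$ is called before $b$, then $a$ stops voting and $c$ continues. Otherwise $a$ is called after $c$, and $c$ stops. So just after the first turn of $c$, the gurus among the four voters are $\{c\}$ or $\{a\}$.

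From then on, the other voters do not affect these four. Those of $(a,b)$ have already stopped voting. Those of $(c,e)$ are called before the next turns of $b$ and $e$, the only two of the four who accept them. Those outside $[a,e]$ are accepted by none of the four. The gurus among the four thus evolve as follows.
\[
\begin{array}{c|cccc}
\text{from}&\text{after }a&\text{after }b&\text{after }e&\text{after }c\\ \hline
\{c\}&\{a,c\}&\{a,c\}&\{a,c\}&\{a\}\\
\{a\}&\{a\}&\{a,b\}&\{a,b,e\}&\{a,b,e\}\\
\{a,b,e\}&\{b,e\}&\{e\}&\{e\}&\{c,e\}\\
\{c,e\}&\{a,c,e\}&\{a,c,e\}&\{a,c\}&\{a\}
\end{array}
\]
One of the four is a guru at all times, as required, and the last three rows repeat forever.
\end{proof}

Reversing the circle turns an obstruction into an occurrence of the circular pattern $1342$. Exactly $2^{n-1}-n+1$ circular permutations of $n$ elements avoid this pattern \cite[Theorem~2]{Cal02}. Hence only $n(2^{n-1}-n+1)$ of the $n!$ permutations are safe.

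\subsection{Improved Responses}

The restriction to best responses cannot be dropped.

\begin{pro}
For $n\ge4$, there is an SP profile on which every permutation admits an IRD that does not converge.
\end{pro}

\begin{proof}
Let the list of voter 2 begin with $3\succ_2 1\succ_2 2$, and that of voter 3 with $2\succ_3 4\succ_3 3$. All other voters rank themselves first and vote. Complete each list by increasing distance, with $0$ last. The pair $(d(2),d(3))$ can follow the cycle
\[(3,4)\to(2,4)\to(2,2)\to(1,2)\to(1,3)\to(3,3)\to(3,4).\]
Each move is a strict improvement. Voters 2 and 3 move alternately, as they do under any permutation. Start from $(3,4)$ if 2 is called before 3, and from $(2,4)$ otherwise.
\end{proof}

\section{The Left-to-Right Order}\label{sec:lr}

\subsection{Speed of Convergence}

\begin{theorem}\label{th:lr}
Let $\sigma=(1,2,\dots,n)$.
\begin{itemize}
\item[(i)] For every SP profile and every starting delegation function, every BRD under $\sigma$ reaches an equilibrium within $n^2+3n+3$ rounds.
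\item[(ii)] For some SP profile without abstainers and some starting delegation function, every BRD under $\sigma$ needs at least $n^2/48-O(n)$ rounds.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of (i)]
Assume first that there are no abstainers. Lemma~\ref{lem:potential} applies to every voter, so $K_t$ is absorbing for all but at most $n(n+1)/2$ indices $t\ge1$.

If $K_t$ is absorbing, then $K_{t+1}$ is independent. Otherwise, by \eqref{eq:rule}, there would be $v<w$ in $K_{t+1}$ with $v<l_w$ and $w\le r_v$. Then $I_w\subseteq(v,r_v]\cup(w,r_w]$, and $K_t$ misses both of these intervals, a contradiction.

Among the first $n(n+1)/2+1$ pairs $(K_{2i-1},K_{2i})$, one consists of two absorbing sets, and its second set is a kernel. A kernel is thus reached by round $n^2+n+2$. We add one initial round to remove abstainers and $2n$ final rounds for Lemma~\ref{lem:finish}.
\end{proof}

Part (ii) is proved in Appendix~\ref{app:lr}. In the construction, the left part of the axis runs through a cycle of $\Theta(n)$ rounds, which must be restarted each time by a guru on its right. The right part stores a queue of $\Theta(n)$ restarts and releases one per cycle.

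\subsection{Random Turns}

Theorem~\ref{th:lr} shows that, for an SP profile, some sequence of best responses leads from any state to an equilibrium. In other words, the game is weakly acyclic under best responses. This gives a guarantee that needs no knowledge of the axis.

\begin{cor}
Suppose that at each step a voter is called independently and uniformly at random. For every SP profile and every starting delegation function, a BRD reaches an equilibrium with probability one.
\end{cor}

\begin{proof}
Almost surely, the sequence of calls contains $n^2+3n+3$ consecutive copies of $1,2,\dots,n$. They end in an equilibrium, after which nobody moves.
\end{proof}

\section{Conclusion and Future Work}

With single-peaked preferences, the cycles of best responses found in \cite{EGP18,EGP19} can be avoided through the order of turns alone. The permutations that always avoid them are the cyclic shifts of single-peaked orders, and a single four-voter pattern accounts for every failure.

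Two quantitative questions remain open. The worst case over all safe permutations lies between $\Omega(n^2)$ and $O(n^3)$ rounds. For random turns, our argument gives no polynomial bound on the expected convergence time. It would also be interesting to classify the periodic schedules in which a voter may be called several times per period.

\appendix

\section{Appendix of Section~\ref{sec:model}}\label{app:model}

\subsection{Proof of Lemma~\ref{lem:finish}}

The set $K$ of gurus is a kernel, so it never changes. Let $f(i)$ be the favorite outcome of voter $i$ in $K\cup\{0,i\}$, and call her \emph{content} if $\gu(i,d)=f(i)$. A called voter moves only if she is not content, and she is content right after her turn.

Call $i$ \emph{settled} if she and all voters reached from her by following delegations are content. Gurus are settled. A settled voter stays settled, because nobody on her delegation path moves. If everyone is settled, then $d$ is an equilibrium. It thus suffices to show that the set $U$ of unsettled voters, when nonempty, shrinks within two rounds.

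Suppose that $U\neq\emptyset$ stays the same for two rounds. Right after her turn, a voter of $U$ is content and unsettled, so she delegates to another voter of $U$. Throughout the second round, all voters of $U$ therefore delegate within $U$ and have outcome $0$. Each of them is content after her turn in that round, so $f(i)=0$ for all $i\in U$. But then all voters of $U$ are content and delegate within $U$. They are settled, a contradiction. \qed

\section{Appendix of Section~\ref{sec:lr}}\label{app:lr}

\subsection{Proof of Theorem~\ref{th:lr}(ii)}

\emph{The profile.} Let $k\ge4$, $q\ge1$ and $m=2q+1$. From left to right, the axis consists of a \emph{head}
\[a_1<\dots<a_{k+1}<b_k<\dots<b_1<h_1<\dots<h_k,\]
followed by \emph{cells} $w_j<x_j<y_j<z_j$ for $j=1,\dots,m$. Note that the indices of the $b_i$ decrease. There are $3k+8q+5$ voters, with the following intervals.
\[
\begin{array}{ll|ll}
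\text{voter}&\text{interval}&\text{voter}&\text{interval}\\ \hline
a_1&[a_1,a_k]&w_1&[h_k,y_1]\\
a_i\ (2\le i\le k)&[a_2,b_i]&x_1&[h_1,x_1]\\
a_{k+1}&[a_1,a_{k+1}]&w_j\ (j\ge2)&[y_{j-1},y_j]\\
b_i\ (1\le i\le k)&[a_{i+1},h_i)&x_j\ (j\ge2)&[y_{j-1},x_j]\\
h_1&[b_k,w_1]&y_j\ (j<m)&[w_j,w_{j+1}]\\
h_i\ (2\le i\le k)&[a_{i+1},h_i]&y_m&[w_m,z_m]\\
&&z_j&[w_j,z_j]
\end{array}
\]
In a given round, call the gurus before the round \emph{old} and those after it \emph{new}. A voter is \emph{blocked} by any new guru on her left, and by any old guru on her right, whom she accepts. By \eqref{eq:rule}, the new gurus are the unblocked voters.

Within $[a_2,a_{k+1}]$, within $[b_k,h_k]$, and within each cell, every voter accepts those on her left. So in each of these groups we only need to find the first unblocked voter.

\medskip
\emph{The cells.} Each cell will contain exactly one guru after every round. Cell $j$ is \emph{low} if its guru is $w_j$ or $x_j$, and \emph{high} otherwise. For $j\ge2$, the intervals give three rules.
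\begin{itemize}
\item[(R1)] If cell $j$ was low and cell $j-1$ is now low, then cell $j$ keeps its guru.
\item[(R2)] If cell $j$ was low and cell $j-1$ is now high, then $w_j$ and $x_j$ are blocked. The new guru is $z_j$ if $j<m$ and $w_{j+1}$ is an old guru, and is $y_j$ otherwise.
\item[(R3)] If cell $j$ was high and cell $j-1$ is now low, then $y_j$ is replaced by $x_j$, or $z_j$ by $w_j$.
\end{itemize}
When all cells are low, their gurus spell a word of length $m$ in the letters $w$ and $x$. Applying the update of (R2) to all cells, and then that of (R3), deletes the first letter and appends an $x$. Call this a \emph{shift}.

\medskip
\emph{The cycle.} Suppose that the gurus of the head are $a_1$ and $b_1$, that all cells are low, and that their word begins with $wxw$. We claim that the gurus of the head and the first cell go through the following $2k$ rounds, during which the word is shifted twice:
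\begin{align*}
\{a_1,b_1,w_1\}&\to\{a_1,a_2,h_2,w_1\}\to\{a_2,b_2,w_1\}\\
&\to\{a_3,h_3,w_1\}\to\dots\to\{a_{k-1},b_{k-1},w_1\}\\
&\to\{a_k,h_k,y_1\}\to\{a_k,b_k,x_1\}\\
&\to\{a_{k+1},h_1,z_1\}\to\{a_1,b_1,w_1\}.
\end{align*}
We first check the head, according to its old gurus.
\begin{enumerate}
\item \emph{Old gurus $a_1,b_1$, with $w_1$.} The voters $a_1$ and $a_2$ are unblocked. Each $b_j$ with $j\ge2$ is blocked by $b_1$, then $b_1$ by $a_2$, and $h_1$ by $w_1$. The voter $h_2$ is unblocked.

\item \emph{Old gurus $a_i,h_i$, where $2\le i\le k$, and also $a_1$ if $i=2$.} Each $a_j$ with $j<i$ is blocked by $a_i$, who is unblocked. Each $b_j$ with $j>i$ is blocked by $h_i$, and $b_i$ is unblocked.

\item \emph{Old gurus $a_i,b_i$, where $2\le i<k$, with $w_1$.} Each $a_j$ with $j<i$ is blocked by $a_i$, and $a_i$ by $b_i$. The voter $a_{i+1}$ is unblocked. She blocks $b_1,\dots,b_i$ and $h_2,\dots,h_i$. The other $b_j$ are blocked by $b_i$, and $h_1$ by $w_1$. The voter $h_{i+1}$ is unblocked.

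\item \emph{Old gurus $a_k,b_k$, with $x_1$.} Each $a_j$ with $j<k$ is blocked by $a_k$, and $a_k$ by $b_k$. The voter $a_{k+1}$ is unblocked and blocks every $b_j$. Since $w_1$ is not an old guru, $h_1$ is unblocked.

\item \emph{Old gurus $a_{k+1},h_1$.} The voter $a_1$ is unblocked. The voters $a_2,\dots,a_k$ are blocked by $a_{k+1}$, and $a_{k+1}$ by $a_1$. Each $b_j$ with $j\ge2$ is blocked by $h_1$, and $b_1$ is unblocked.
\end{enumerate}

Now consider the cells. The voter $w_1$ remains a guru until $h_k$ becomes one, and until then (R1) keeps the other cells fixed. The new guru $h_k$ blocks $w_1$ and $x_1$, so all cells, including the first, update as in (R2). The second letter of the word is $x$, so the first cell moves to $y_1$. In the next round no $h_i$ is a new guru, and all cells update as in (R3). This is the first shift, after which the word begins with $xw$.

In case 4, $w_1$ is blocked by $x_1$, and $x_1$ by $h_1$. All cells again update as in (R2). The second letter is now $w$, so the first cell moves to $z_1$. In case 5 no $h_i$ is a new guru, and all cells update as in (R3). This is the second shift, and the claim is proved.

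\medskip
\emph{Counting rounds.} Start with gurus $a_1,b_1$ in the head and the word $(wx)^qw$ in the cells. Let all other voters abstain initially. After $s$ cycles the word is $(wx)^{q-s}wx^{2s}$, which begins with $wxw$ whenever $s<q$. The set of gurus therefore changes in each of the first $2kq$ rounds.

For large $n$, take $k=\lfloor(n-5)/6\rfloor$ and $q=\lfloor(n-5)/16\rfloor$. Fill the right end of the axis with voters who accept nobody and whom nobody accepts. The dynamics lasts at least $2kq=n^2/48-O(n)$ rounds. \qed

\end{document}
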